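# Minimax estimation of the centre of mass of Riemannian Gaussian distributions on high-dimensional covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riemannian Gaussian distributions model populations of $N\times N$ real, complex or quaternion covariance matrices. Their centre of mass is usually estimated by the Fréchet mean. The present paper determines how well this centre can be estimated by any method from $M$ independent observations, when the dispersion $\sigma$ is known and the loss is squared geodesic distance. Put $t=N\sigma^2$. For all $N$ and $\sigma$, up to absolute constants, the minimax risk is $(\sigma^2+N\min\{t,1\})/M$ when $M\ge2$, and $N[\sigma^2+\log^2(1+\sqrt t)]$ when $M=1$. If $M=1$ and both $N$ and $t$ tend to infinity, it is asymptotic to
$$N\Big[\sigma^2+\tfrac{2}{\sqrt\pi}\,\sigma\log t+\tfrac13\log^2t\Big].$$
For $M=1,2$, the Fréchet mean misses these rates by unbounded factors, and a deterministic correction of its defining equation attains them. At fixed $\sigma$, the correction lowers the risk from order $N^3$ to $N\log^2N$ for one observation, and from $N\log^2N$ to $N$ for two. The exact one-observation asymptotics are also obtained on the Siegel domains which parameterise block-Toeplitz covariance matrices.

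## I. Introduction

The purpose of the present paper is to find the smallest error with which the centre of a Riemannian Gaussian distribution can be learned, as a function of dimension, dispersion and sample size.

These distributions were developed in [2], [3], where the maximum-likelihood estimate of the centre was identified with the Fréchet mean. Said, Heuveline and Mostajeran [1] used random matrix theory to approximate their normalising factors in high dimension, with a view to learning from large covariance matrices (see also [4], [5]). Their work singles out the parameter $t=N\sigma^2$. When $t$ is large, an observation lies at squared distance of order $Nt^2$ from the centre. How much such an observation reveals about the centre is left open.

Earlier statistical results give partial answers. In any Hadamard space, the centre can be estimated with mean squared error at most the variance divided by the sample size $M$ [6], [7], [8]. At fixed $\sigma$, this bound has order $N^3/M$. Pennec [9] showed, through expansions for concentrated distributions, that negative curvature speeds up the convergence of the empirical mean. Chen [10] proved that maximum likelihood has the optimal dependence on $M$, up to logarithms, on a fixed symmetric space with a bounded parameter set. McCormack and Hoff studied equivariant estimators [12]. They also proved that a single observation is a minimax estimate of its own centre, over all distributions with a given variance, in any Hadamard space containing a geodesic line [11]. None of these results determines the dependence of the minimax risk on $N$ and $\sigma$ in the Gaussian model.

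The contribution of this paper is to determine that dependence for known $\sigma$. The order of the minimax risk is found for every $(N,\sigma,M)$, and its exact asymptotics are found for $M=1$ as $N,t\to\infty$. In particular, two observations determine the centre, up to a scalar factor, with mean squared error $O(N)$, however large the dispersion.

Several ideas are borrowed. Improving on maximum likelihood by rescaling a Cholesky factor goes back to James and Stein [13], for Wishart matrices. The reduction to such estimators is the Hunt–Stein argument [14]. The Beta factorisation in Lemma 4 is a probabilistic form of the Gindikin–Karpelevich method [15], and related Beta laws appear in [16], [17]. The two-observation proof draws on the stability of sums of Busemann functions [18], and on the use of expansion to control geodesically convex estimators [19].

Section II fixes notation. Section III states the main results, and Section IV discusses their meaning for learning. Section V treats Siegel domains. The proofs are in the Appendix.

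## II. Notation and background

Let $\mathcal P_N^\beta$ be the space of $N\times N$ positive-definite matrices with real, complex or quaternion entries ($\beta=1,2,4$). It has dimension $N+\beta N(N-1)/2$, and is a Hadamard manifold for the distance
$$d^2(X,Y)=\operatorname{tr}\log^2(X^{-1/2}YX^{-1/2}).$$
The Riemannian Gaussian distribution with centre $\bar Y$ and dispersion $\sigma>0$ has density proportional to $\exp[-d^2(Y,\bar Y)/2\sigma^2]$ with respect to Riemannian volume $dv$.

Real vectors are identified with diagonal matrices. Their Euclidean and $\ell^p$ norms are $|\cdot|$ and $|\cdot|_p$. Set
$$t=N\sigma^2,\qquad \rho_j=\tfrac12(N+1-2j),\qquad h=\beta\sigma^2\rho .\tag{1}$$
When $\bar Y=I$, an observation is $Ue^rU^\dagger$, with $U$ Haar distributed on the orthogonal, unitary or symplectic group and independent of $r_1>\dots>r_N$. Completing the square in the eigenvalue density of [1] gives
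$$p(r)\propto e^{-|r-h|^2/2\sigma^2}\prod_{j<l}\big(1-e^{-(r_j-r_l)}\big)^\beta .\tag{2}$$
The matrices $Y$ and $Y^{-1}$ have the same law, and $\log\det Y$ is centred normal with variance $N\sigma^2$. Write $\phi(\sigma)=\mathbb E|r|^2$ for the variance of the distribution.

Let $\mathcal G$ be the group of lower triangular matrices with positive diagonal. Each $X\in\mathcal P_N^\beta$ is uniquely $LL^\dagger$ with $L\in\mathcal G$. Define
$$\eta(X)=(\log L_{jj}^2)_{j\le N},\qquad T_v(X)=Le^{-v}L^\dagger\quad(v\in\mathbb R^N),$$
$$\mathcal B(X)=\langle\rho,\eta(X)\rangle=\sum_{k=1}^{N-1}\log\Delta_k(X)-\frac{N-1}{2}\log\det X,\tag{3}$$
where $\Delta_k$ is the leading principal minor of order $k$. The function $\mathcal B$ is a multiple of a Busemann function. It is geodesically convex, because each $\Delta_k$ is a positive sum of exponentials along a geodesic, by the Cauchy–Binet formula.

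Given independent observations $Y_1,\dots,Y_M$, the minimax risk is
$$R_M(N,\sigma)=\inf_{\hat Y}\ \sup_{\bar Y\in\mathcal P^\beta_N}\ \mathbb E\,d^2(\hat Y,\bar Y).$$
The infimum is over all estimators, which may depend on $\sigma$. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

## III. Main results

The Fréchet mean $\hat Y_M$ minimises $\sum_i d^2(X,Y_i)$. Define the *corrected mean* by
$$\tilde Y_M=\operatorname*{argmin}_X\Big\{\frac12\sum_{i=1}^Md^2(X,Y_i)+\beta\sigma^2\mathcal B(X)\Big\}.\tag{4}$$
The objective is strongly geodesically convex, so the minimiser exists and is unique. The derivative of $\mathcal B$ at $LL^\dagger$ in the direction $LHL^\dagger$ is $\operatorname{tr}(\rho H)$. Hence $\tilde Y_M=LL^\dagger$, where $L\in\mathcal G$ solves
$$\sum_{i=1}^M\log\big(L^{-1}Y_iL^{-\dagger}\big)=h.\tag{5}$$
The Fréchet mean solves the same equation with $0$ in place of $h$. Both estimators are equivariant under $\mathcal G$, so their risks do not depend on $\bar Y$. For one observation, (5) gives the explicit formula $\tilde Y_1=T_h(Y_1)$.

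The exact asymptotics involve the quadratic form
$$V(s,x)=s^2+\frac{2}{\sqrt\pi}\,sx+\frac{x^2}{3}.$$

**Proposition 1.** *Let $N\to\infty$ and $t\to\infty$, with no other restriction on $\sigma$. Then*
$$R_1(N,\sigma)\sim\mathbb E\,d^2(\tilde Y_1,\bar Y)\sim N\,V(\sigma,\log t).$$

The answer is the same for all three values of $\beta$. The Fréchet mean behaves as follows.

**Proposition 2.** *In the same limit,*
$$\mathbb E\,d^2(\hat Y_1,\bar Y)\sim\frac{\beta^2}{12}Nt^2,\qquad \mathbb E\,d^2(\hat Y_2,\bar Y)\sim N\,V(\sigma/\sqrt2,\log t).$$

Thus, when $\sigma=o(\log t)$, the corrected mean of one observation has asymptotically the same risk as the Fréchet mean of two. The next proposition is non-asymptotic and covers every sample size.

**Proposition 3.** *For all $N\ge1$ and $\sigma>0$,*
$$R_1(N,\sigma)\asymp N\big[\sigma^2+\log^2(1+\sqrt t)\big],$$
$$R_M(N,\sigma)\asymp\frac{\sigma^2+N\min\{t,1\}}{M}\qquad(M\ge2).$$
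*These orders are attained by $\tilde Y_1$, $\tilde Y_2$ and $\hat Y_3$ for $M=1,2,3$. For larger $M$, they are attained by the inductive geodesic average of the Fréchet means of disjoint triples.*

The proof shows that, for $M\ge2$, the term $\sigma^2/M$ comes only from estimating the determinant.

Informally, when $t$ is large, an observation looks like a random point at infinity, that is, a flag of subspaces. Two flags determine a flat submanifold, which misses the centre by a logarithmic amount per eigenvalue. Three flags locate the centre, up to scale, within a bounded amount per eigenvalue. The term $\mathcal B$ in (4) supplies the coordinate flag. Because the noise is isotropic, this fixed flag serves as one more independent observation.

## IV. Consequences for learning

For fixed $\sigma$ and $N\to\infty$, the results give the following risks.

| $M$ | Fréchet mean | Minimax |
|---|---|---|
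| 1 | $\sim\beta^2\sigma^4N^3/12$ | $\sim\frac13N\log^2N$ |
| 2 | $\sim\frac13N\log^2N$ | order $N$ |
| 3 | order $N$ | order $N$ |

For every $M\ge2$, the minimax risk at fixed $\sigma$ is smaller than the general bound $\phi(\sigma)/M$ by a factor of order $N^2$. The sample size needed for a prescribed accuracy in the normalised loss $d^2/N$ therefore stays bounded as the dimension grows.

The one-observation result also applies to mixtures whose components share a known dispersion. The risk of $T_h$ does not depend on the centre. So, in the limit of Proposition 1, one Cholesky factorisation brings each data point within mean squared distance $(1+o(1))NV(\sigma,\log t)$ of the centre of its own component. This needs neither labels nor knowledge of the mixing distribution.

Unknown dispersion, and exact minimax constants for $M\ge2$, are not treated here.

## V. Block-Toeplitz covariance matrices

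Let $\mathcal D_N^2$ be the set of complex $N\times N$ matrices of operator norm less than $1$, and $\mathcal D_N^1$ its subset of symmetric matrices. Use the Siegel distance as normalised in [1], so that $d(0,\Omega)=|r|$ when $\Omega$ has singular values $\tanh r_j$. Gaussian distributions and minimax risks are defined as before.

The Cayley transform $i(I+\Omega)(I-\Omega)^{-1}=X+iY$ gives coordinates with $X$ self-adjoint (real if $\beta=1$) and $Y\in\mathcal P_N^\beta$. In these coordinates,
$$Y=(I-\Omega^\dagger)^{-1}(I-\Omega^\dagger\Omega)(I-\Omega)^{-1},\qquad 4\,ds^2=\operatorname{tr}(Y^{-1}dX)^2+\operatorname{tr}(Y^{-1}dY)^2.\tag{6}$$

**Proposition 4.** *Consider one observation from a Riemannian Gaussian distribution on $\mathcal D_N^\beta$, $\beta=1,2$, with known $\sigma$. As $N\to\infty$ and $t\to\infty$, the minimax risk is asymptotic to*
$$N\Big[\sigma^2+\frac{1}{\sqrt\pi}\,\sigma\log t+\frac1{12}\log^2t\Big].$$
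*It is asymptotically attained by $X+iT_v(Y)$, where $v_j=-4\sigma^2(1+\beta(j-1))$. The observation itself has risk asymptotic to $\frac43\beta^2Nt^2$.*

The block-Toeplitz model of [1], [3] is a Riemannian product of a cone of covariance matrices and rescaled Siegel domains. By Lemma 2 below, one-observation minimax risks add over such products. A factor whose metric is multiplied by $w$ contributes $w$ times its risk at dispersion $\sigma/\sqrt w$. Propositions 1 and 4 thus give the one-observation asymptotics of this product model when the number of blocks is fixed.

## Appendix: Proofs of Propositions 1 to 4

For quaternion matrices, traces are real parts, and the determinant of a self-adjoint matrix is the product of its $N$ eigenvalues. Singular value inequalities carry over through the complex representation. Write
$$\|A\|_{\log}=d(I,AA^\dagger),\qquad \nu(A)=\sum_js_j(A)^{1/2},$$
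where $s(A)$ is the decreasing vector of singular values.

Two standard facts are used [20]. First, $\log s(AB)-\log s(A)$ is majorised by $\log s(B)$ (Gelfand–Naimark). In particular, $\|AB\|_{\log}\le\|A\|_{\log}+\|B\|_{\log}$. Second, $\nu(A+B)\le\nu(A)+\nu(B)$ (Rotfel'd). It is elementary that $\|A\|_{\log}$ is unchanged by inversion and adjunction, and that
$$\nu(XAZ)\le\|X\|^{1/2}\nu(A)\|Z\|^{1/2},\qquad \|A\|^2_{\log}\le C\big(\nu(A)+\nu(A^{-1})\big).\tag{7}$$

### A. Preliminary lemmas

**Lemma 1.** *Let $L\in\mathcal G$, let $v$ be non-increasing, and let $L_{\rm dg}$ be the block-diagonal part of $L$ for a partition into intervals. Then $\|e^{v/2}Le^{-v/2}\|_{\log}$ and $\|L_{\rm dg}\|_{\log}$ are at most $\|L\|_{\log}$. Consequently, $T_v$ and $\eta$ are $1$-Lipschitz.*

*Proof.* Identify $\mathcal P_N^\beta$ with $\mathcal G$. The metric becomes left-invariant, with squared norm $4\sum_jH_{jj}^2+2\sum_{j>l}|H_{jl}|^2$ at the identity. Both maps of $L$ in the statement are homomorphisms whose differentials do not increase this norm. Hence they do not increase lengths. For the last assertion, apply this to $L^{-1}L'$. ∎

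**Lemma 2 (Hunt–Stein).** *Let a connected solvable Lie group $G$ act simply transitively by isometries on a Hadamard manifold with base point $o$. Let $L$ be a random element of $G$ with $\mathbb Ed^2(o,L\cdot o)<\infty$. The minimax risk for estimating $g\cdot o$ from $gL$ equals $\min_D\mathbb E\,d^2(o,L\cdot D)$.*

*Proof.* The estimator $x\mapsto x\cdot D$ gives the upper bound. For the lower bound, let $\mu$ be right Haar measure, $K\subset G$ compact and $\epsilon>0$. Since $G$ is amenable, there is a compact $F$ with $\mu(F)>0$ and $\mu(FK^{-1})\le(1+\epsilon)\mu(F)$ (Leptin's condition [21]). Suppose an estimator $\hat x$ has maximal risk $R$. Integrate its risk over $g\in FK^{-1}$ and substitute $x=gL$. This gives
$$(1+\epsilon)\mu(F)R\ge\int_F\mathbb E\big[1_K(L)\,d^2(L^{-1}\cdot o,\ x^{-1}\cdot\hat x(x))\big]\,\mu(dx).$$
Therefore $R\ge\inf_D\mathbb E[1_K(L)d^2(L^{-1}\cdot o,D)]$. As $K$ increases to $G$, these continuous functions of $D$ increase and are eventually coercive. Their minima converge to the minimum of their limit. ∎

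On $\mathcal P_N^\beta$, the minimiser $D$ is the unique centre of mass of $L^{-1}L^{-\dagger}$. If the law of $LL^\dagger$ is unitarily invariant, the law of $L$ is invariant under conjugation by diagonal sign matrices. Thus $D$ is diagonal.

**Lemma 3.** *Let $r$ have density (2), and put $z=r-h$.*

*(a) For each integer $p\ge1$, $\ \mathbb E\sum_jz_j^{2p}\le(2p-1)!!\,N(\sigma^2+\min\{1,2t\})^p$. In particular, $\phi(\sigma)\le CN(t+t^2)$.*

*(b) If $N\to\infty$ and $\sigma>(\log N)^{3/4}$, there is a coupling with a standard normal vector $g$ such that $\mathbb E|z-\sigma g|^2=o(\sigma^2)$.*

*Proof.* The density vanishes on the walls of the chamber. With $\psi(x)=x^{2p-1}$, integration by parts gives
$$\sigma^{-2}\,\mathbb E\sum_jz_j^{2p}=\mathbb E\sum_j\psi'(z_j)+\beta\sum_{j<l}\mathbb E\frac{\psi(z_j)-\psi(z_l)}{e^{r_j-r_l}-1}.$$
The fraction is non-positive if $z_j\le z_l$. Otherwise its denominator is at least $e^{\beta\sigma^2(l-j)}(z_j-z_l)$. Since $\psi'$ is convex, the fraction is always at most $\frac12e^{-\beta\sigma^2(l-j)}(\psi'(z_j)+\psi'(z_l))$. Now
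$$\frac\beta2\sum_{l\ne j}e^{-\beta\sigma^2|l-j|}\le\min\{\sigma^{-2},2N\},$$
and (a) follows by induction on $p$.

For (b), the density of $r$ relative to the law of $h+\sigma g$ is $\omega/\mathbb E\omega(h+\sigma g)$. Here $\omega\le1$ is the product in (2), extended by zero outside the chamber. With probability at least $1-Ne^{-\sigma^2/16}$, all consecutive gaps of $h+\sigma g$ exceed $\sigma^2/2$. On this event, $\omega\ge1-CNe^{-\sigma^2/2}$. So $\mathbb E\omega(h+\sigma g)\to1$, and the relative entropy tends to zero. Talagrand's inequality [22] bounds the squared Wasserstein distance by $2\sigma^2$ times this entropy. ∎

### B. Triangular factors of a Haar matrix

Let $\xi_{jl}$, $j<l$, denote independent variables with laws $\mathrm{Beta}(\beta(l-j)/2,\beta/2)$. Putting $x=l-j$, the Beta integral and Stirling's formula give
$$-\mathbb E\log\xi_{jl}=\frac1x+O(x^{-2}),\qquad \log\mathbb E\,\xi_{jl}^{-1/4}=\frac1{4x}+O(x^{-2}),\qquad \mathbb E\,\xi_{jl}^{-9\beta x/20}\le C.\tag{8}$$
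A subscript $S$ denotes a principal submatrix.

**Lemma 4.** *Let $U$ be Haar distributed, and let $n$ be the unit lower triangular factor in its LU factorisation.*

*(a) For each $S\subset\{1,\dots,N\}$, $\det(n^\dagger n)_S$ has the law of $\prod\xi_{jl}^{-1}$, the product being over $j<l$ with $j\in S$ and $l\notin S$.*

*(b) For a fixed orthogonal projection $P$ of rank $k$ and $s\ge0$, the variable $\mathcal B(U^\dagger e^{sP}U)$ stochastically dominates*
$$\tfrac12sk(N-k)+\sum_{j\le k<l}(l-j)\log\xi_{jl}.$$

*Proof.* Consider linearly independent vectors $e_1,\dots,e_K$, carrying integer labels $\tau_1<\dots<\tau_K$, with Gram matrix $\Gamma$. Let $p_k$ be the squared distance from $e_k$ to the span of the earlier vectors, and $p_k^*$ the squared distance to the span of the later ones. The measure
$$\prod_k(p_k/p_k^*)^{c_k}\,dv(\Gamma),\qquad c_k=\tfrac\beta2(\tau_k+k),\tag{9}$$
is invariant under positive rescalings of the vectors. Call a random family *standard* if its Gram matrix, modulo these rescalings, has law proportional to the quotient of (9).

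*The columns of $n$, with labels $1,\dots,N$, are standard.* By QR factorisation, $n$ has the law of the lower factor in the LU factorisation $nu$ of a Gaussian matrix. This factorisation has Jacobian $\prod_j|u_{jj}|^{\beta(N-j)}$. Write $n^\dagger n=R^\dagger R$, with $R$ upper triangular and $R_{jj}^2=p_j$, and integrate out $u$ using the variable $Ru$. The density of $n$ is proportional to
$$\prod_jp_j^{-\beta(2N-2j+1)/2}=\prod_jp_j^{\beta j},$$
because $\prod_j p_j=1$. Here all $p_j^*=1$. Finally, for positive diagonal $a$, the measure $dn\prod_j da_j/a_j$ is right Haar measure in the variable $na\in\mathcal G$. It therefore corresponds to a multiple of $dv$ under $\Gamma=an^\dagger na$. This proves the claim.

*Deleting one vector.* Fix $j$. For an index set $J$, let $\pi(J)$ be the squared distance from $e_j$ to the span of $\{e_k:k\in J,\ k\ne j\}$. Define
$$\zeta_k=\frac{\pi([1,k])}{\pi([1,k-1])}\quad(k>j),\qquad \zeta_k=\frac{\pi([k,K])}{\pi([k+1,K])}\quad(k<j).$$
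The claim is that deleting $e_j$ from a standard family leaves a standard family, with the remaining labels. Moreover, the $\zeta_k$ are independent of each other and of the remaining Gram matrix modulo rescaling, with laws $\mathrm{Beta}(\beta|\tau_k-\tau_j|/2,\beta/2)$.

To see this, let $\Gamma'$ be the remaining Gram matrix, and let $\theta_k$ be the ratio $p_k/p_k^*$ computed in the remaining family. Put $y^2=\pi([1,K])$. Write distances as ratios of Gram determinants. This shows that inserting $e_j$ multiplies $p_k$ by $\zeta_k$ for $k>j$, and multiplies $p_k^*$ by $\zeta_k$ for $k<j$. Also, $p_j=y^2/\prod_{k>j}\zeta_k$ and $p_j^*=y^2/\prod_{k<j}\zeta_k$. So the density in (9) equals
$$\prod_{k\ne j}\theta_k^{c_k}\,\zeta_k^{|c_k-c_j|}.$$

Let $yw$ be the projection of $e_j$ on the span of the other vectors, in orthonormal coordinates. The Schur complement formula gives $dv(\Gamma)\propto dv(\Gamma')\,dw\,dy/y$. For $k>j$, let $w_k$ be the component of $w$ along the Gram–Schmidt vector of $e_k$, when the remaining family is taken in increasing order. For $k<j$, use decreasing order.

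In terms of the coefficients of $w$ in the basis $(e_k)_{k\ne j}$, these are two separate triangular changes of variables. With all $p_k,p_k^*$ now computed in the remaining family, they give
$$dw=\Big(\frac{\det\Gamma'}{\prod_{k>j}p_k\prod_{k<j}p_k^*}\Big)^{\beta/2}\prod_{k\neq j} dw_k=\prod_{k>j}\theta_k^{-\beta/2}\prod_{k\ne j}dw_k .$$
The extra powers of $\theta_k$ are exactly those required in (9) by renumbering the remaining vectors.

For $k>j$, substitute $w_k=v_k(1+\sum_{l>k}|w_l|^2)^{1/2}$, and proceed symmetrically for $k<j$. Then $\zeta_k=(1+|v_k|^2)^{-1}$, and the Jacobian is $\prod_k\zeta_k^{-\beta(|k-j|-1)/2}$. The measure now factorises, and $v_k\in\mathbb R^\beta$ has density proportional to $(1+|v_k|^2)^{-\beta(|\tau_k-\tau_j|+1)/2}$. This proves the claim.

*Proof of (a).* The minor is the product, over $j\in S$, of the squared distance from column $j$ of $n$ to the later columns in $S$. Before any column is deleted, each such distance is $1$. Delete the columns $l\notin S$ one at a time. Each deletion divides the factor of each $j<l$ by a new independent copy of $\xi_{jl}$.

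*Proof of (b).* Take $P$ to project on the first $k$ coordinates, and let $e_j$ be the columns of $n$. Then $\ker P$ is spanned by $e_{k+1},\dots,e_N$. Deleting $e_k,e_{k-1},\dots,e_1$ in this order realises the variables $\xi_{jl}$, $j\le k<l$, as
$$\xi_{jl}=\frac{\operatorname{dist}^2(e_j;\ e_1,\dots,e_{j-1},e_{k+1},\dots,e_l)}{\operatorname{dist}^2(e_j;\ e_1,\dots,e_{j-1},e_{k+1},\dots,e_{l-1})}.$$
The minor $\Delta_i(U^\dagger e^{sP}U)$ is the ratio of the Gram determinants of $e_1,\dots,e_i$ for the inner products $e^{sP}$ and $I$. Compute both by successive distances, starting with the vectors in $\ker P$. Since $e^{sP}\succeq e^sP$,
$$\Delta_i(U^\dagger e^{sP}U)\ge e^{s\min(i,k)}\prod_{j\le\min(i,k)}\ \prod_{l>\max(i,k)}\xi_{jl}.$$
Substitute this into (3). The variable $\xi_{jl}$ occurs for $l-j$ values of $i$, and $\sum_{i<N}\min(i,k)-k(N-1)/2=k(N-k)/2$. ∎

A block version is needed when $\sigma$ is small. Given $1\le m\le N$, divide the indices into $q=\lfloor N/m\rfloor$ consecutive blocks with sizes in $[m,2m)$. From now on, write
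$$U=n\,\delta\,u,\tag{10}$$
where $\delta$ is block diagonal, and $n$ and $u$ are block lower and upper triangular with identity diagonal blocks. Taking adjoints shows that $u^\dagger$ has the law of $n$.

**Lemma 5.** *Each off-diagonal block of $n^{\pm1}$ or $u^{\pm1}$ satisfies $\mathbb E\nu\le Cm$. Consequently:*

*(a) The log-eigenvalues $\lambda$ of $n^\dagger n$ satisfy $\mathbb E|\lambda|_4^4\le CN\log^4(2q)$.*

*(b) Let $w$ be independent of $U$ and constant on blocks, with $\mathbb Ee^{-(w_a-w_b)/4}\le e^{-(b-a)/8}$ for blocks $a<b$. Then $\mathbb E\|e^{-w/2}ue^{w/2}\|^2_{\log}$ and $\mathbb E\|e^{w/2}ne^{-w/2}\|_{\log}^2$ are at most $CN$.*

*Proof.* Block column $a$ of $n$ spans a uniformly distributed subspace of the coordinates in blocks $a,\dots,q$. This follows from the invariance of $U$ under rotations of these rows. Hence $n_{ba}$ has the law of $G'G^{-1}$, for independent Gaussian matrices with $G$ square. Since $\mathbb E\|G'\|^{1/2}\le Cm^{1/4}$, it suffices to prove
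$$\mathbb E\,s_{(j)}^{-1/2}\le C(m/j^2)^{1/4},$$
where $s_{(j)}$ is the $j$th smallest singular value of $G$, and then to sum over $j$.

For $j\ge4$, remove $j'=\lfloor j/2\rfloor$ columns of $G$ to obtain $G_0$. Interlacing gives $(j-j')s_{(j)}^{-2}\le\operatorname{tr}(G_0^\dagger G_0)^{-1}$. Each diagonal entry of this inverse is the reciprocal of a $\chi^2_{\beta(j'+1)}$ variable. So the trace has mean at most $Cm/j$, as required.

For $j\le3$, use an argument from [23]. Let $g$ be an independent Gaussian vector. Then $|G^{-1}g|\ge|\gamma|/s_{(1)}$, where $\gamma$ is a Gaussian scalar independent of $G$. Also, $|G^{-1}g|$ has the law of $|g|/|\gamma'|$, with $\gamma'$ an independent Gaussian scalar. Moments of order $1/2$ give the bound.

For $n^{-1}$, use $U=n^{-\dagger}\delta^{-\dagger}u^{-\dagger}$ and reverse the order of the coordinates. For $u^{\pm1}$, take adjoints.

Summing over blocks gives $\mathbb E\sum_je^{|\lambda_j|/4}\le CNq$, which implies (a). In (b), block $(a,b)$ of the matrix or of its inverse contributes at most $Cme^{-|b-a|/8}$ to $\mathbb E\nu$. Summation and (7) conclude the proof. ∎

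For the next lemma, let $q\to\infty$ and $s\ge0$, with either $s=0$ throughout or $m=1$ throughout. Put $\ell=s+\log q$, and let $g$ be a standard normal vector independent of $U$.

Call a sequence of random matrices *tame* if $\mathbb E\|A\|_{\log}^2=O(N\ell^2)$. Call it *negligible* if, for each fixed $K$, the expected number of singular values above $e^{-K\ell}$ is $o(N)$. Products and inverses of tame sequences are tame, and $n,\delta,u$ are tame by Lemma 5. The inequality $s_{i+j-1}(AB)\le s_i(A)s_j(B)$ shows that the product of a tame and a negligible sequence, in either order, is negligible.

**Lemma 6.** *(a) $\mathbb E\|ne^{sg/2}\|^2_{\log}\le N[V(s,\log q)+o(\ell^2)]$.*

*(b) Let $A$ and $Z$ be tame, with $Z$ block diagonal and $A-nZ$ negligible. If $s>0$, assume also that $\log|Z_{jj}|^2=y_j+sg_j+\epsilon_j$, with $y$ independent of $g$ and $\mathbb E|\epsilon|_1=o(N\ell)$. Then*
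$$\mathbb E\|A\|_{\log}^2\ge N[V(s,\log q)-o(\ell^2)].$$

*Proof.* Let $\Phi$ be the standard normal distribution function. Gaussian integration by parts gives $\mathbb E[g_1(2\Phi(g_1)-1)]=\pi^{-1/2}$. Therefore
$$V(s,x)=\int_0^1\big(s\,\Phi^{-1}(\theta)+x(2\theta-1)\big)^2d\theta.\tag{11}$$

Call $S$ *terminal* if it meets each block in a final segment of that block. The full LU factor equals $n$ times a block-diagonal unit lower triangular matrix. So for terminal $S$, $\det(n^\dagger n)_S$ is the minor in Lemma 4(a). The law of $n$ is invariant under conjugation by permutations within blocks. Thus every minor has the law of a terminal one of the same size.

*(a)* Let $S$ be terminal, with $|S|=k$. Let $N_x$ count the pairs $j\in S$, $l\notin S$ with $l-j=x$. Each pair straddles a block boundary, so $N_x\le qx$ and $\sum_{x\le m}N_x/x\le N$. Counting the pairs modulo $N$ and using Parseval's identity gives
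$$N_x\le\sum_{\omega\ne0}a_\omega(1-\cos\omega x),\qquad a_\omega\ge0,\qquad\sum_{\omega\ne0}a_\omega=k(1-k/N),$$
where $\omega\in(-\pi,\pi]$ runs over the Fourier frequencies.

The sums $\sum_{m<x\le N}\cos(\omega x)/x$ are bounded below by an absolute constant. Indeed, the terms with $x\le1/|\omega|$ are positive, and Abel summation bounds the rest. Hence $\sum_xN_x/x\le k(1-k/N)\log q+CN$. By (8), every set $S$ of size $k$ satisfies
$$\mathbb E\det(n^\dagger n)_S^{1/4}\le\exp\big[\tfrac14k(1-k/N)\log q+CN\big].$$
Sum over the $2^N$ sets and use Jensen's inequality. The non-negative variable
$$\Xi=N\log2+\max_S\big[\log\det(n^\dagger n)_S-|S|(1-|S|/N)\log q\big]$$
then has mean at most $CN$.

Let $\lambda$ be the decreasing log-eigenvalues of $e^{sg/2}n^\dagger ne^{sg/2}$. Let $g^\downarrow$ be the decreasing rearrangement of $g$, and put $v=sg^\downarrow+(2\rho/N)\log q$. The product of the $k$ largest eigenvalues is at most the sum of the principal minors of order $k$. Therefore
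$$\sum_{j\le k}\lambda_j\le\sum_{j\le k}v_j+\Xi\quad(k<N),\qquad\sum_j\lambda_j=\sum_jv_j.$$
Let $\lambda'$ be $\lambda$ truncated to $[-K\ell,K\ell]$. Abel summation gives $|\lambda'|^2\le\langle\lambda',\lambda\rangle\le\langle\lambda',v\rangle+2K\ell\,\Xi$. Hence
$$|\lambda|^2\le|v|^2+4K\ell\,\Xi+|\lambda|_4^4/(K\ell)^2.$$
Lemma 5(a) and the Gelfand–Naimark inequality give $\mathbb E|\lambda|_4^4\le CN\ell^4$. Convergence of normal empirical quantiles and (11) give $\mathbb E|v|^2=N[V(s,\log q)+o(\ell^2)]$. Take expectations, pass to the limit, and then let $K\to\infty$.

*(b)* Pass to a subsequence along which $s/\ell\to\alpha$, and the mean empirical law of the log-eigenvalues of $(nZ)^\dagger nZ$, divided by $\ell$, converges to a law $\mu$. Tameness gives tightness and uniform integrability of first moments. Since $A-nZ$ is negligible, the inequality $s_{i+j-1}(X+Y)\le s_i(X)+s_j(Y)$ shows that $A$ gives the same limit $\mu$. Let $\bar\mu$ be the mean of $\mu$, and $Q_\mu$ its quantile function.

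Fix $\theta\in(0,1)$. If $s=0$, let $S$ contain each block with probability $\theta$, independently of each other and of everything else. If $s>0$, let $S=\{j:g_j>\Phi^{-1}(1-\theta)\}$. In both cases $S$ is independent of $n$. Indices at distance at least $2m$ lie in different blocks, so Lemma 4(a) and (8) give
$$\mathbb E\log\det(n^\dagger n)_S\ge\theta(1-\theta)N\log q-CN.$$
The assumptions on $Z$ give
$$\mathbb E\log\det(Z^\dagger Z)_S=\theta\,\mathbb E\log\det(Z^\dagger Z)+sN\int_{1-\theta}^1\Phi^{-1}+o(N\ell).$$
The minor of $(nZ)^\dagger nZ$ indexed by $S$ is the product of these two minors, and $\det(n^\dagger n)=1$.

For any positive-definite $\Gamma$ with log-eigenvalues $\lambda$, and any real $b$, interlacing gives $\sum_j(\lambda_j-b\ell)_+\ge\log\det\Gamma_S-b\ell|S|$. Take expectations, divide by $N\ell$ and pass to the limit. With $Q(x)=\alpha\Phi^{-1}(x)+(1-\alpha)(2x-1)$, the result is
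$$\theta b+\int(x-b)_+\,\mu(dx)\ge\theta\bar\mu+\int_{1-\theta}^1Q.$$
The infimum of the left side over $b$ is $\int_{1-\theta}^1Q_\mu$. Thus $Q_\mu-\bar\mu$ majorises $Q$. It follows that $\int x^2d\mu\ge\int Q^2=V(\alpha,1-\alpha)$. Lower semicontinuity of second moments proves (b). ∎

### C. Proof of Proposition 1

A more general statement will also serve for Proposition 4. In this subsection, $\ell=\sigma+\log t$. Note that $V(\sigma,\log t)\asymp\ell^2$.

**Lemma 7.** *Let $N,t\to\infty$. Let $h$ be any deterministic vector with $h_j-h_{j+1}=\beta\sigma^2$. Let $Y=Ue^rU^\dagger=LL^\dagger$, where $L\in\mathcal G$, $r$ is non-increasing, and $U$ is Haar and independent of $(r,g)$ for some standard normal vector $g$. Suppose that*
$$\mathbb E|r-h-\sigma g|^2=o(N\ell^2).\tag{12}$$
*Then $\mathbb Ed^2(I,T_hY)$ and $\min_D\mathbb Ed^2(I,LDL^\dagger)$ are both asymptotic to $NV(\sigma,\log t)$.*

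*Proof.* By passing to subsequences, it suffices to treat two cases.

* Case I: $\sigma\le(\log N)^{3/4}$. Then $\sigma=o(\log t)$ and $\log\min\{t,N\}\sim\log t$. Put $s=0$.
* Case II: $\sigma>(\log N)^{3/4}$. Then $\ell=o(\sigma^2)$ and $\log t=\log N+o(\ell)$. Put $s=\sigma$.

For every choice of blocks below, $s+\log q\sim\ell$ and $V(s,\log q)\sim V(\sigma,\log t)$.

*Upper bound.* Take $m=\lceil\sigma^{-2}\rceil$, which is $1$ in Case II. Let $\bar h$ be obtained by averaging $h$ over each block. Then $|h-\bar h|^2\le CN$. Put
$$w=\bar h+sg,\qquad Y'=n\delta e^w\delta^\dagger n^\dagger .$$
For blocks $a<b$, one has $\bar h_a-\bar h_b\ge\sigma^2m(b-a)$. So $w$ satisfies the assumption of Lemma 5(b) in both cases. Comparing $Y$ and $Y'$ with $Ue^wU^\dagger$ gives $d(Y,Y')\le|r-w|+\|e^{-w/2}ue^{w/2}\|_{\log}$. Hence
$$\mathbb Ed^2(Y,Y')=o(N\ell^2).\tag{13}$$
By Lemma 1, $d(T_hY,T_{\bar h}Y')\le d(Y,Y')+|h-\bar h|$. Since $\bar h$ is constant on blocks,
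$$T_{\bar h}Y'=n\delta e^{sg}\delta^\dagger n^\dagger=Uu^{-1}e^{sg}u^{-\dagger}U^\dagger.\tag{14}$$
The distance from this matrix to $I$ is $\|u^\dagger e^{-sg/2}\|_{\log}$, which has the law of $\|ne^{sg/2}\|_{\log}$. Lemma 6(a) gives the upper bound.

*Lower bound.* Let $D$ be the minimiser, which is diagonal, and put $A=LD^{1/2}$. By the upper bound, $A$ is tame. In Case I, choose new blocks with $m=\lceil\ell^4/\sigma^2\rceil$, and put $\Lambda=\ell^2$. In Case II, keep $m=1$ and put $\Lambda=\beta\sigma^2/4$. In both cases, $q\le e^\ell$ and $\Lambda/\ell\to\infty$.

Let $\tilde u=e^{-r/2}ue^{r/2}$, and let $\tilde L\in\mathcal G$ be the Cholesky factor of $\tilde u\tilde u^\dagger$. Put $W=e^{r/2}\tilde Le^{-r/2}$. Then $n\delta We^{r/2}$ is block lower triangular, and its product with its adjoint is $Y$. It differs from $L$ by a right factor which is unitary and block triangular, hence block diagonal. Thus $A=n\delta WX$ for some block-diagonal $X$.

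Let $Z=\delta W_{\rm dg}X$. This is the block-diagonal part of $n^{-1}A\in\mathcal G$, so it is tame by Lemma 1. The same lemma gives
$$\|W_{\rm dg}\|_{\log}\le\|W\|_{\log}\le\|\tilde L\|_{\log}=\|\tilde u\|_{\log}\le\|u\|_{\log},$$
so $W_{\rm dg}$ is tame too. Since
$$A-nZ=n\delta\,(W-W_{\rm dg})\,W_{\rm dg}^{-1}\delta^{-1}Z,$$
the difference $A-nZ$ is negligible as soon as $W-W_{\rm dg}$ is.

Let $\chi_a$ be the midpoint between the last value of $h$ in block $a$ and its first value in block $a+1$. Call $j$ *good* if $|r_j-h_j|\le\Lambda$ and $|h_j-\chi_a|\ge2\Lambda$ for all $a$. By (12), the first condition fails for $O(N\ell^2/\Lambda^2)=o(N)$ indices on average. The second never fails in Case II. In Case I, it fails for at most $q(1+4\Lambda/\sigma^2)=o(N)$ indices.

Let $\Pi$ project on the good coordinates. Good indices in block $a$ have $r_j\ge\chi_a+\Lambda$, and good indices in later blocks have $r_j\le\chi_a-\Lambda$. By (7), each off-diagonal block of $\Pi W\Pi$ has $\nu$ at most $e^{-\Lambda/2}\nu(\tilde L)$. Since $r$ is non-increasing,
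$$\nu(\tilde L)=\nu(\tilde u)\le N+\sum_{a<b}\nu(u_{ab}),$$
which has mean at most $CNq$. Removing the other rows and columns is a perturbation of expected rank $o(N)$. So the expected number of singular values of $W-W_{\rm dg}$ above $e^{-K\ell}$ is at most
$$o(N)+CNq^3e^{(K\ell-\Lambda)/2}=o(N).$$

It remains to check the extra assumption of Lemma 6(b) in Case II. There,
$$\log|Z_{jj}|^2=\eta_j(Y)+\log D_{jj},\qquad \eta_j(Y')=\log|\delta_{jj}|^2+h_j+\sigma g_j.$$
Since $\eta$ is $1$-Lipschitz, (13) gives the assumption. Lemma 6(b) now proves the lower bound. ∎

The Riemannian Gaussian distribution satisfies (12), by Lemma 3(a) in Case I and Lemma 3(b) in Case II. Proposition 1 follows from Lemmas 2 and 7. ∎

### D. Proof of Proposition 2

The first assertion follows from Lemma 3(a), since $|h|^2=\beta^2\sigma^4N(N^2-1)/12$.

For the second, rotate the data so that $Y_1=Ue^rU^\dagger$ and $Y_2=e^{-r'}$, where $r'$ is an independent copy of $r$. Use the blocks and the vector $w$ from the upper bound in Lemma 7, and let $w'=\bar h+sg'$ be the corresponding vector for $r'$. By (13) and Lemma 5(b), the observations are within mean squared distance $o(N\ell^2)$ of
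$$n\delta e^w\delta^\dagger n^\dagger\qquad\text{and}\qquad ne^{-w'}n^\dagger,$$
respectively. The Fréchet mean of two points is their midpoint, which is a Lipschitz function of the pair in a Hadamard space. The midpoint of the two displayed matrices is
$$n(\delta\delta^\dagger)^{1/2}e^{s'g''}n^\dagger,\qquad s'=s/\sqrt2,\quad g''=(g-g')/\sqrt2.$$
Lemma 6(b), with $Z=(\delta\delta^\dagger)^{1/4}e^{s'g''/2}$ and $A=nZ$, gives the lower bound. This matrix is also the midpoint of $n\delta e^{s'g''}\delta^\dagger n^\dagger$ and $ne^{s'g''}n^\dagger$. Convexity of $d^2(I,\cdot)$, together with (14) and Lemma 6(a), gives the upper bound. ∎

### E. Proof of Proposition 3

The main step is a lower bound which holds for all projections at once.

**Lemma 8.** *Let $U_1,U_2,U_3$ be independent Haar matrices, and put $\mathcal S(H)=\sum_{i=1}^3\mathcal B(U_i^\dagger e^HU_i)$. There is a random $s\ge1$, with $\mathbb Es^2\le C$, such that*
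$$\mathcal S(sP)\ge\tfrac15sk(N-k)$$
*for every orthogonal projection $P$ of every rank $1\le k<N$.*

*Proof.* First fix $s$ and $k$, and put $\kappa=k(N-k)$ and $k_*=\min\{k,N-k\}$. For fixed $P$, use Lemma 4(b), the last bound in (8), and Markov's inequality with exponent $9\beta/20$. They give
$$\mathbb P\big(\mathcal S(sP)<s\kappa/4\big)\le C^\kappa e^{-9\beta s\kappa/16}.$$

The projections of rank $k$ have an $\epsilon$-net in operator norm with at most $(C/\epsilon)^{\beta\kappa}$ elements. To see this, assume $k\le N/2$ by taking complements. A net of $N\times k$ frames gives a cover by $C^{\kappa}$ balls of radius $1/2$. In each ball, the subspaces are graphs of $(N-k)\times k$ matrices of norm at most $1$, and the usual volume bound applies in dimension $\beta\kappa$.

Take $\epsilon=e^{-s/2}$. Outside an event of probability at most $C^\kappa e^{-\beta s\kappa/16}$, every element $P'$ of the net satisfies $\mathcal S(sP')\ge s\kappa/4$.

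Since $|\rho|_\infty\le N/2$, integrating the derivative of $\mathcal B$ along a geodesic gives
$$|\mathcal B(X)-\mathcal B(X')|\le\tfrac N2\operatorname{tr}\big|\log(X^{-1/2}X'X^{-1/2})\big|.\tag{15}$$
If $\|P-P'\|\le e^{-s/2}$, then $\frac15e^{sP}\preceq e^{sP'}\preceq5e^{sP}$. The difference of these two matrices has rank at most $2k_*$. By (15), $|\mathcal S(sP)-\mathcal S(sP')|\le CNk_*\le C\kappa$.

Now sum over $k$, using $\kappa\ge N-1$. For each $s$ above an absolute constant, the inequality in the lemma fails for some $P$ with probability at most $e^{-cs}$. Choose the least positive integer $s$ for which it holds for all $P$. ∎

**Upper bound for two and three observations.** Take $\bar Y=I$, and write $Y_i=U_ie^{-r^{(i)}}U_i^\dagger$, where $r^{(i)}=h+z^{(i)}$ has density (2). For $M=3$, let $F(X)=\frac12\sum_i d^2(X,Y_i)$. For $M=2$, let
$$F(X)=\tfrac12d^2(X,Y_1)+\tfrac12d^2(X,Y_2)+\beta\sigma^2\mathcal B(U_3^\dagger XU_3),$$
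with $U_3$ an independent Haar matrix. By isotropy of the data, inserting $U_3$ does not change the risk of the minimiser.

Write the minimiser as $Oe^\lambda O^\dagger$, with $O$ unitary and $\lambda$ non-increasing. Its log-determinant is the average of those of the observations. Hence, with $\bar\lambda$ the average of the $\lambda_j$,
$$\mathbb E|\lambda|^2=\sigma^2/M+\mathbb E\sum_j(\lambda_j-\bar\lambda)^2.\tag{16}$$

*Step 1: a monotonicity property.* Let $f(x)=F(Oe^xO^\dagger)$ for $x\in\mathbb R^N$. For any positive-definite $Y$,
$$\partial_j\tfrac12d^2(e^x,Y)=-\big(\log(e^{-x/2}Ye^{-x/2})\big)_{jj}=\int_0^\infty\Big[e^{x_j}\big((Y+ye^x)^{-1}\big)_{jj}-\frac1{1+y}\Big]dy.$$
For any matrix $E$ of full column rank,
$$\partial_j\log\det(E^\dagger e^xE)=e^{x_j}\big(E(E^\dagger e^xE)^{-1}E^\dagger\big)_{jj}.$$
Both expressions are non-increasing in $x_l$ for $l\ne j$. So the Hessian of $f$ has non-positive off-diagonal entries. Its row sums equal $M$, as is seen by adding a constant to $x$. For non-increasing vectors $v,v'$, it follows that, at every point,
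$$\nabla^2f(v,v')=M\langle v,v'\rangle-\sum_{j<l}\partial_j\partial_lf\,(v_j-v_l)(v'_j-v'_l)\ge M\langle v,v'\rangle.\tag{17}$$
Apply this on the segment from $0$ to $\lambda$, with $v=\lambda$ and $v'_j=\lambda_j^{p-1}$, for $p=2,4$. Since $\nabla f(\lambda)=0$, Hölder's inequality gives
$$M|\lambda|_p\le|\nabla f(0)|_p\le|h|_p+\sum_i|r^{(i)}|_p.\tag{18}$$
For $t\le1$, Lemma 3 and (18) give the required risk $CNt$. Assume from now on that $t>1$. Then (18) gives $\mathbb E|\lambda|_4^4\le CNt^4$.

*Step 2: expansion of level sets.* Put $\epsilon=t^{-4}$. Let $\mathcal E$ be the event that $|z^{(i)}|_{16}\le(\epsilon N)^{1/16}t/200$ for all $i$. By Lemma 3(a) with $p=8$, $\mathbb P(\mathcal E^c)\le Ct^{-4}$.

Let $s$ be as in Lemma 8. For a real level $b$, define
$$k=\#\{j:\lambda_j\ge b+s\},\qquad k'=\#\{j:\lambda_j>b\},\qquad k_*=\min\{k,N-k\}.$$
The claim is that, on $\mathcal E$,
$$k_*\ge\epsilon N\quad\Longrightarrow\quad k'-k\ge k_*/25.\tag{19}$$

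Let $v_j=\min\{(\lambda_j-b)_+,s\}$. A superscript $\circ$ will denote subtraction of the average from a vector. Both $v^\circ$ and $\lambda-v^\circ$ are non-increasing, and their inner product is non-negative by Chebyshev's sum inequality. Integrating (17) over the parallelogram which they span gives
$$f(v^\circ)-f(0)\le f(\lambda)-f(\lambda-v^\circ)\le0.\tag{20}$$

Put $H=OvO^\dagger$ and $\eta^{(i)}=\eta(U_i^\dagger e^HU_i)$. Lemma 1 gives $d^2(X,Y_i)\ge|\eta(U_i^\dagger XU_i)+r^{(i)}|^2$, with equality at $X=I$. Expanding the square yields
$$f(v^\circ)-f(0)\ge\beta\sigma^2\mathcal S(H)+\sum_{i\le M}\big\langle z^{(i)\circ},\eta^{(i)}\big\rangle.\tag{21}$$

Let $P$ be the spectral projection of $H$ for the eigenvalue $s$. It has rank $k$, and $\operatorname{tr}|H-sP|\le s(k'-k)$. By Lemma 8 and (15),
$$\mathcal S(H)\ge sN\big[\tfrac1{10}k_*-\tfrac32(k'-k)\big].$$

The entries of $\eta^{(i)}$ lie in $[0,s]$, and their sum is $\operatorname{tr}H\in[sk,sk']$. Put $k''=\min\{k',N-k\}$, so that $k_*\le k''\le k_*+k'-k$. Either $\eta^{(i)}$ or $s-\eta^{(i)}$ has sum at most $sk''$. Since $z^{(i)\circ}$ has zero sum, Hölder's inequality gives, on $\mathcal E$ and for $k_*\ge\epsilon N$,
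$$\big|\langle z^{(i)\circ},\eta^{(i)}\rangle\big|\le2|z^{(i)}|_{16}\,s\,(k'')^{15/16}\le stk''/100.$$
Substitute these two estimates into (21) and use (20). The result is $0.07k_*\le1.53(k'-k)$, which proves (19).

*Step 3: summing the eigenvalues.* Let $\lambda_*=\lambda_{\lfloor N/2\rfloor+1}$, and work on $\mathcal E$. Start at the level $\lambda_j$, where $\epsilon N\le j\le N/2$. By (19), each descent by $s$ multiplies the number of eigenvalues at or above the level by at least $26/25$, until this number exceeds $N/2$. The same argument applies upwards from the bottom of the spectrum. Hence
$$\lambda_j-\lambda_*\le Cs\log(eN/j),\qquad\lambda_*-\lambda_{N+1-j}\le Cs\log(eN/j).$$
These eigenvalues contribute at most $Cs^2N$ to $\sum_j(\lambda_j-\lambda_*)^2$.

There remain at most $2\epsilon N$ extreme eigenvalues. They contribute at most $C\sqrt{\epsilon N}\,|\lambda|_4^2$, whose mean is at most $CN$. Finally,
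$$\mathbb E\big[|\lambda|^2;\mathcal E^c\big]\le\big(N\,\mathbb E|\lambda|_4^4\ \mathbb P(\mathcal E^c)\big)^{1/2}\le CN.$$
The last term in (16) is therefore at most $CN$. This proves the upper bounds for $\tilde Y_2$ and $\hat Y_3$.

**Upper bound for larger samples.** The centre of mass of $\hat Y_3$ is $\bar Y$. Indeed, at $\bar Y=I$ it is scalar by isotropy, and $\mathbb E\log\det\hat Y_3=0$. Take the Fréchet means of $J=\lfloor M/3\rfloor$ disjoint triples. Form their inductive average, which at step $j$ moves a fraction $1/j$ of the way along the geodesic to the $j$th point. Sturm [6] proved that, for independent identically distributed points in a Hadamard space, this average has mean squared distance from the centre of mass at most the variance divided by $J$. This gives the stated bound.

**Lower bound for every sample size.** The argument is of van Trees type [24]. Give $\bar Y$ a Riemannian Gaussian prior of dispersion $\sigma$, and let $p$ be the joint density of $\bar Y$ and the data. For any estimator $\hat Y$, non-positive curvature gives $\Delta_{\bar Y}\frac12d^2(\bar Y,\hat Y)\ge\dim\mathcal P_N^\beta$, where $\Delta_{\bar Y}$ is the Laplacian. Integration by parts in $\bar Y$ and the Cauchy–Schwarz inequality give
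$$(\dim\mathcal P_N^\beta)^2\le\mathbb Ed^2(\hat Y,\bar Y)\ \mathbb E|\nabla_{\bar Y}\log p|^2.$$
The last factor is $(M+1)\phi(\sigma)/\sigma^4$, because the scores of the observations are conditionally independent and centred. By Lemma 3(a), $R_M\ge cN\min\{t,1\}/M$.

Also, $R_M\ge\sigma^2/M$. To see this, restrict $\bar Y$ to scalar matrices. The variables $N^{-1/2}\log\det Y_i$ are then sufficient and form a normal location sample with variance $\sigma^2$. The map $N^{-1/2}\log\det$ is $1$-Lipschitz, so the normal minimax bound applies. This completes the case $M\ge2$.

**The uniform order for one observation.** It suffices to check both bounds along sequences of three kinds, since every sequence $(N,\sigma)$ has a subsequence of one of these kinds.

If $N,t\to\infty$, use Proposition 1. If $t$ is bounded, the claimed order is $Nt$. The lower bound was just proved, and the upper bound follows from $d(T_hY,I)\le|r|+|h|$.

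If $N$ is bounded and $t\to\infty$, the claimed order is $\sigma^2$, and the lower bound was again just proved. For the upper bound, take $m=1$ in (10). By Lemma 1, $d(Y,n\delta e^h\delta^\dagger n^\dagger)\le|r-h|+\|u\|_{\log}$. Applying $T_h$ gives $d(T_hY,I)\le|r-h|+2\|u\|_{\log}$. Lemmas 3 and 5 finish the proof. ∎

### F. Proof of Proposition 4

Take the centre to be $0$. By [1], the law of $\Omega$ is invariant under $\Omega\mapsto U\Omega U'$ for unitary $U,U'$, with $U'=U^T$ if $\beta=1$. Its singular values are $\tanh r_j$, where $r_1>\dots>r_N>0$ have density
$$p(r)\propto e^{-|r-\bar r|^2/2\sigma^2}\prod_\alpha\big(1-e^{-2\alpha(r)}\big)^{m_\alpha},\qquad\bar r_j=2\sigma^2(1+\beta(N-j)).$$
Here $\alpha$ runs over the forms $r_j\pm r_l$ ($j<l$), with $m_\alpha=\beta$, and $2r_j$, with $m_\alpha=1$. The integration by parts in Lemma 3(a), with $p=1$, gives
$$\mathbb E|r-\bar r|^2\le\sigma^2N+\sigma^2\sum_\alpha m_\alpha e^{-2\alpha(\bar r)}\le N(\sigma^2+C).\tag{22}$$
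This proves the assertion about the risk of the observation.

If $\sigma>(\log N)^{3/4}$, the consecutive gaps and the last coordinate of $\bar r+\sigma g$ all exceed $\sigma^2$ with probability tending to one. On this event the product over $\alpha$ tends to one. So the proof of Lemma 3(b) also applies to $r-\bar r$.

The remaining task is to control the Cayley transform, which can be done by Kolmogorov's argument for conjugate functions. Write $(I-\Omega)^{-1/2}=G=G_1+iG_2$, with $G_1,G_2$ self-adjoint. The function $(1-z)^{-1/2}$ maps the unit disc into the sector $|\arg|\le\pi/4$. By von Neumann's inequality, a holomorphic function with non-negative real part on the disc has non-negative real part at any strict contraction. Hence $G_1\pm G_2\succeq0$, and
$$\nu\big((I-\Omega)^{-1}\big)=\nu(G^2)\le\operatorname{tr}|G|\le2\operatorname{tr}G_1.$$
Invariance under $\Omega\mapsto e^{i\theta}\Omega$ gives $\mathbb E\operatorname{tr}G_1=N$. Now $\|I-\Omega\|\le2$ and $X+iY=2i(I-\Omega)^{-1}-iI$. Therefore
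$$\mathbb E\|I-\Omega\|_{\log}^2\le CN,\qquad\mathbb E\,\nu(X)\le CN.\tag{23}$$

By (6), (23) and the Gelfand–Naimark inequality, the decreasing log-eigenvalues of $Y$ are within mean squared distance $CN$ of $(-2\log\cosh r_{N+1-j})_j$. They are therefore within mean squared distance $CN$ of $(-2r_{N+1-j})_j$. The law of $Y$ is invariant under orthogonal or unitary conjugation, according to $\beta$. By (22) and the coupling above, $Y$ satisfies the assumptions of Lemma 7, with $2\sigma$ in place of $\sigma$ and $v$ in place of $h$.

Diagonalising $X$ and using the hyperbolic distance in each coordinate gives $d^2(iI,X+iI)\le C\nu(X)$. Hence, by (6),
$$d\big(iI,X+iT_vY\big)\le C\nu(X)^{1/2}+\tfrac12d(I,T_vY).$$
The proposed estimator is equivariant under the solvable group of maps $Z\mapsto bZb^\dagger+X_0$, with $b\in\mathcal G$ and $X_0$ self-adjoint (real if $\beta=1$). This group acts simply transitively, so the risk is constant. By Lemma 7 and (23), it is at most $(\frac14+o(1))NV(2\sigma,\log t)$.

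For the lower bound, apply Lemma 2 to the same group, writing $Y=LL^\dagger$. By (6), the map $X+iY\mapsto Y$ is $2$-Lipschitz. So the minimax risk is at least $\frac14\min_D\mathbb Ed^2(I,LDL^\dagger)$. By Lemma 7, this is asymptotic to $\frac14NV(2\sigma,\log t)$, which is the expression in Proposition 4. ∎
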